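\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RW}{R_{\mathrm{WZ}}}
\newcommand{\RC}{R_{X|Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{On the Worst-Case Wyner-Ziv Loss under Hamming Distortion, with and without Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Superposition coding attains the Wyner-Ziv bound for doubly symmetric binary sources, and it is defined for additive noise on any finite group under Hamming distortion. We determine how much the scheme can be improved, and how close any code can come to an encoder that sees the side information. Fix a distortion $D\in(0,1)$. For the worst memoryless noise on a group of order $2^l$, the scheme exceeds the Wyner-Ziv bound by $D(1-D)l+O(\log l)$ bits. The worst gap between the Wyner-Ziv and conditional rate-distortion functions on $2^l$ letters is $\frac{D\ln(1/D)}{1+\ln(1/D)}\,l+O(\log l)$ bits, with or without memory within blocks. Its largest coefficient is $0.20588\ldots$, where Zamir's bound gives $1/4$. At equal rate, the worst Wyner-Ziv distortion over all finite memoryless sources is exactly $D\ln(e/D)$. Memory within arbitrarily long blocks doubles it to $2D\ln(1/D)+O(D)$ as $D\to0$, and binary additive noise suffices for this.
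\end{abstract}

\section{Introduction}
An encoder must often describe a source without seeing the correlated data held by the decoder. Slepian and Wolf proved that this costs nothing in lossless coding \cite{sw}. In lossy coding the optimal rate is the Wyner-Ziv function $\RW(D)$ \cite{wz}, which may exceed the \emph{conditional} rate-distortion function $\RC(D)$ of an informed encoder.

For binary symmetric and Gaussian sources, $\RW$ is attained by nested codes \cite{nested}. Cappellari showed that it is also attained by the sum of two independent codes \cite{cap}. His scheme applies to $X=Y+Z$ on any group of order $2^l$ under Hamming distortion, but in that model its optimality is shown only for $l=1$. For larger groups there are two gaps to measure: the one from the scheme to $\RW$, which better codes remove, and the one from $\RW$ to $\RC$, which no code removes.

The best general bound that we know on the second gap is due to Zamir \cite{zamir}. It is about $0.22$ bit for binary sources and $D(1-D)l+O(1)$ bits for $2^l$ letters. Recent second-order analyses \cite{lili,zhou} concern the speed at which $\RW$ is approached for a fixed source. Closer to our question, Kuzuoka and Watanabe compare informed and uninformed variable-length codes with a given block error probability \cite{kw}. Their encoder describes a single outcome, whereas a lower bound on $\RW$ must cover every test channel.

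In this paper we show that the second gap is governed by
\begin{equation}
\Lambda(D)=\frac{D\ln(1/D)}{1+\ln(1/D)}\;,\qquad \psi(D)=D\ln\frac eD\;.\nonumber
\end{equation}
The rate loss on $2^l$ letters is at most $\Lambda(D)l+1$ bits, even with memory within blocks of any length. Memoryless additive noise on any group of that order attains this up to $O(\log l)$, for fixed $D$. When distortions are compared at equal rate, memory matters. If the informed encoder has distortion $D$, the worst Wyner-Ziv distortion over all finite memoryless sources is $\psi(D)$. With block memory it is asymptotically twice as large as $D\to0$. Finally, the first gap can be as large as Zamir's bound, up to $O(\log l)$.

Some of the ideas come from other problems. Cohen and Zamir used noise with little additive structure to obtain a large loss in writing on dirty paper \cite{cz}. We use random Cayley graphs \cite{ar} for a similar purpose, at many scales at once. The exponential balancing of the scales is familiar from randomized ski rental \cite{ski}, and $\psi$ occurs in the prophet inequality of Hill and Kertz \cite{hk}.

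Section \ref{s:review} fixes the notation and reviews the scheme of \cite{cap}. Section \ref{s:main} proves the upper bounds and then constructs the memoryless and the binary examples. Section \ref{s:issues} returns to superposition codes, and Section \ref{s:concl} concludes.

\section{Superposition Coding on Finite Groups}\label{s:review}
The source emits independent copies of a pair $(X,Y)$, where $X=(X_1,\dots,X_k)\in\mathcal X^k$, $|\mathcal X|=N$, and $Y$ takes finitely many values. The law of the pair is arbitrary. We call the source \emph{memoryless} if $k=1$, and speak of \emph{block memory} otherwise. Rates are in nats per component, and $\ell=\ln N$. The distortion of $\hat X$ is $\E d_H(X,\hat X)/k$, where $d_H$ is the Hamming distance. Then
\begin{align}
\RC(D)&=\min \tfrac1k I(X;\hat X|Y)\;,\nonumber\\
\RW(D)&=\min \tfrac1k I(X;U|Y)\;.\nonumber
\end{align}
The first minimum is over $\hat X$ of distortion at most $D$. The second is over Markov chains $U-X-Y$ and estimates $g(U,Y)$ of distortion at most $D$ \cite{wz}. Random estimates do not help. Neither do continuous $U$, since $U$ can be replaced by the map $g(U,\cdot)$, which has finitely many possible values. We always generate $U$ from $X$ with fresh randomness.

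The function $\RW$ is convex and nonincreasing, so
\begin{equation}
\RW(D)=\sup_{\mu>0}\,[L(\mu)-\mu D]\;,\label{e:dual}
\end{equation}
where $L(\mu)=\min_{D'}[\RW(D')+\mu D']\le\mu$. The \emph{equal-rate distortion} is
\begin{equation}
D^\ast(D)=\min\{D':\RW(D')\le\RC(D)\}\;.\nonumber
\end{equation}
Throughout, $0<D<1$ is fixed, $a=\ln(1/D)$, and the constants in $O(\cdot)$ depend at most on $D$, except in statements about $D\to0$, where they are absolute.

In the \emph{additive model}, $\mathcal X$ is a group $\mathcal G$, written additively but not necessarily abelian. Here $X=Y+Z$, where $Y$ is uniform on $\mathcal G^k$ and $Z\sim p$ is independent of $Y$. Equivalently, $X$ is uniform and independent of $Z$.

Let $k=1$ and $D\le1-1/N$. The encoder of \cite{cap} quantizes the source sequence to a sum $c_0+c_1$ of words from two independent codes and sends $c_1$. The decoder recovers $c_0$ from the side information and outputs $c_0+c_1$. The quantization noise $\hat Z$ has the law $d_D$ that puts mass $1-D$ at zero and spreads the rest evenly. The resulting rate is
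\begin{equation}
R_s(D)=H(p\ast d_D)-H(d_D)=I(X;X+\hat Z|Y)\;.\nonumber
\end{equation}
We write $\bar R_s$ for the rate obtained by time-sharing among these points and the point of rate zero and distortion $1-\max p$.

The noise $\hat Z$ is uniform with probability $\gamma=DN/(N-1)$ and zero otherwise. Revealing which case occurred raises the information by at most $\ln2$, so
\begin{equation}
(1-\gamma)H(Z)-\ln2\le R_s(D)\le(1-\gamma)H(Z)\;.\label{e:rs}
\end{equation}
For every source and every $k$, Fano's inequality applied to each component gives
\begin{equation}
\RW(0)\le\tfrac1kH(X|Y)\le\RC(D)+D\ell+\ln2\;.\label{e:fano}
\end{equation}
Since $H(Z)=H(X|Y)$ and $\gamma\ge D$, it follows that
\begin{equation}
R_s(D)-\RC(D)\le D(1-D)\ell+\ln2\;.\label{e:zamir}
\end{equation}
This agrees with Zamir's bound up to $O(1)$.\footnote{His bound is $\min_{\hat Z}\max_{Z'}I(Z';Z'+\hat Z)$, over independent variables that are nonzero with probability at most $D$. Giving each variable in turn the law $d_D$ shows that it equals $D(1-D)\ell+O(1)$.}

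\section{Worst-Case Loss for Wyner-Ziv Coding}\label{s:main}
We begin with upper bounds, which need no additive structure. In their proofs, $\hat X$ attains $\RC(D)$. The first test channel gives every letter a random weight, and the weight of the true letter follows a truncated power law.

\begin{theorem}\label{t:one}
Every finite memoryless source satisfies
\begin{equation}
\RW(\psi(D))\le\RC(D)\;.\nonumber
\end{equation}
\end{theorem}

\emph{Proof}: Fix $\mu>0$. Let $V$ be the maximum of $D$ and a uniform variable on $[0,1]$, and let $\nu^\ast$ be the law of $V^\mu$. Define the probability law $\nu(dw)=\nu^\ast(dw)/(Cw)$, where $C=\E V^{-\mu}$. The output is $U=(w_x)_{x\in\mathcal X}$. Given $X$, its entries are independent, with $w_X=V^\mu$ and $w_x\sim\nu$ for $x\ne X$. The density of $U$ given $X$, with respect to $\nu^{\otimes N}$, is thus $Cw_X$.

Let $Q_y$ be the law of $\hat X$ given $Y=y$, and put
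\begin{gather}
q=Q_Y(X)\;,\qquad\sigma=\sum_{x\ne X}Q_Y(x)w_x\;,\nonumber\\
f(v)=\ln\frac{v^\mu}{qv^\mu+\sigma}\;.\nonumber
\end{gather}
Replacing the true density of $U$ given $Y$ by the density $C\sum_xQ_Y(x)w_x$ can only increase the average divergence. Hence $I(X;U|Y)\le\E f(V)$.

Let the decoder output $x$ with probability proportional to $Q_Y(x)w_x$. It errs with probability $\E[\sigma/(qV^\mu+\sigma)]$. Since
\begin{equation}
vf'(v)=\frac{\mu\sigma}{qv^\mu+\sigma}\le\mu\;,\nonumber
\end{equation}
we have $L(\mu)\le\E[f(V)+Vf'(V)]$. Now $V$ is independent of $(q,\sigma)$, has an atom of mass $D$ at $D$, and has density one on $(D,1)$. The expectation over $V$ is therefore
\begin{multline}
\int_D^1(vf(v))'\,dv+Df(D)+D^2f'(D)\\
=f(1)+D^2f'(D)\le f(1)+\mu D\;.\nonumber
\end{multline}
Every weight is at least $D^\mu=e^{-\mu a}$, so
\begin{equation}
f(1)=-\ln(q+\sigma)\le-\ln\sum_xQ_Y(x)e^{-\mu a\mathbf 1\{x\ne X\}}\;.\nonumber
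\end{equation}
For any laws $P,Q$ and any function $\varphi$, the Gibbs inequality states that $-\ln\E_Qe^{-\varphi}\le\mathrm{KL}(P\|Q)+\E_P\varphi$. Taking for $P$ the law of $\hat X$ given $(X,Y)$, we get $\E f(1)\le\RC(D)+\mu aD$. Thus $L(\mu)\le\RC(D)+\mu\psi(D)$, and (\ref{e:dual}) applies.\done

With memory we use instead a family of test channels, whose quality increases on all components together.

\begin{theorem}\label{t:mem}
For every $k$, every finite source satisfies
\begin{align}
\RW(\psi(2D-D^2))&\le\RC(D)\;,\label{e:m1}\\
\RW(\psi(D))&\le\RC(D)+\ln2\;,\label{e:m2}\\
\RW(D)&\le\RC(D)+\Lambda(D)\ell+\ln2\;.\label{e:m3}
\end{align}
\end{theorem}

\emph{Proof}: Consider outputs $U_t$, $t\ge0$, and put $J(t)=I(X;U_t|Y)/k$. Let $\pi_i$ be the posterior law of $X_i$ given $(U_t,Y)$. Sampling from these laws gives the distortion
\begin{equation}
\delta(t)=\frac1k\sum_{i,x}\E\big[\pi_i(x)(1-\pi_i(x))\big]\;.\nonumber
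\end{equation}
Suppose that $J$ is continuous, $J(0)=0$, and for $t>0$
\begin{equation}
J'(t)\ge\delta(t)\;,\qquad J(t)\le R+\Delta t\;,\label{e:fam}
\end{equation}
where $0<\Delta<1$. Then $L(\mu)\le J(t)+\mu J'(t)$, so $e^{t/\mu}(J(t)-L(\mu))$ is nondecreasing. Its initial value is at least $-\mu$. Hence
\begin{equation}
L(\mu)\le J(t)+\mu e^{-t/\mu}\le R+\Delta t+\mu e^{-t/\mu}\;.\nonumber
\end{equation}
The choice $t=\mu\ln(1/\Delta)$ and (\ref{e:dual}) give $\RW(\psi(\Delta))\le R$.

We verify (\ref{e:fam}) for two families. As in \cite{zamir}, the upper bound on $J$ comes from the chain rule:
\begin{equation}
J(t)\le\RC(D)+\tfrac1kI(X;U_t|\hat X,Y)\;.\nonumber
\end{equation}

\emph{Gaussian channel.} Let $\phi(X)\in\mathbb R^{kN}$ list the indicator vectors of $X_1,\dots,X_k$, and let $U_t$ be $\sqrt{2t}\,\phi(X)$ plus standard Gaussian noise. For any input law, the derivative in $t$ of the mutual information equals the minimum mean squared error in estimating $\phi(X)$ \cite{gsv}. Conditionally on $Y$, this gives $J'(t)=\delta(t)$. Conditionally on $(\hat X,Y)$, it gives
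\begin{align}
I(X;U_t|\hat X,Y)&\le t\,\E\|\phi(X)-(1-D)\phi(\hat X)\|^2\nonumber\\
&\le tk(2D-D^2)\;.\nonumber
\end{align}
This proves (\ref{e:m1}).

\emph{List channel.} For each $i$, start with the list $\mathcal X$ and delete each letter other than $X_i$ at an independent exponential time of mean one. Let $U_t$ consist of the $k$ lists at time $t$. Then $J$ is continuous, and smooth for $t>0$. The likelihood of $(U_t,U_{t+\eta})$ depends on $X$ only through the condition that each $X_i$ is in its later list. Hence
\begin{equation}
kJ(t+\eta)-kJ(t)=I(X;U_{t+\eta}|U_t,Y)\;.\nonumber
\end{equation}
The right side is the mean divergence of the new posterior of $X$ from the old one. Let $x$ be in list $i$. Given $(U_t,Y)$, this entry and no other is deleted with probability $(\eta+o(\eta))(1-\pi_i(x))$. In that event the posterior is conditioned on $X_i\ne x$, and the divergence is $-\ln(1-\pi_i(x))\ge\pi_i(x)$. All other outcomes contribute nonnegative terms, so $J'(t)\ge\delta(t)$.

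A single list has density at most $e^t$ with respect to the law that retains every letter independently with probability $e^{-t}$. It therefore carries at most $t$ nats, for any input law. The lists are independent given $X$, and conditioning on whether $X_i=\hat X_i$ costs at most $\ln2$. Thus
\begin{equation}
I(X;U_t|\hat X,Y)\le\sum_i\big[\ln2+t\Pr\{X_i\ne\hat X_i\}\big]\;.\nonumber
\end{equation}
This proves (\ref{e:m2}). Finally, time-share (\ref{e:m2}) with weight $1/(1+a)$ and (\ref{e:fano}) with weight $a/(1+a)$. The distortion is $\psi(D)/(1+a)=D$, which proves (\ref{e:m3}).\done

For the examples, we draw the noise from an expanding set of about $e^T$ points, where $T$ is random and unknown to the encoder. Roughly, a test channel that carries $K$ nats costs $\min(T,K)$ and is useful only if $K\ge T$. The next two lemmas supply the sets and the bound on the cost. In both, $\mathcal H$ is a group of large order $M$, $m=\ln M$, and $c=48\ln(4M)$. The first is a form of the Alon-Roichman theorem \cite{ar}.

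\begin{lemma}\label{l:exp}
There are laws $p_t$ on $\mathcal H$, for $t\ge0$, such that $p_t$ depends only on $\lfloor t\rfloor$ and has at most $e^t$ atoms, and such that $A_tf(y)=\sum_sp_t(s)f(y+s)$ satisfies
\begin{equation}
\|A_tf\|_2^2\le\frac1M\Big(\sum_wf(w)\Big)^2+ce^{-t}\|f\|_2^2\label{e:exp}
\end{equation}
for all real $f$. Norms refer to counting measure.
\end{lemma}

\emph{Proof}: Let $p_t$ be the empirical law of $j=\lfloor e^{\lfloor t\rfloor}\rfloor\ge e^t/6$ independent uniform elements. From each of their translation matrices, subtract the projection onto the constants. The results are independent $M\times M$ matrices of mean zero and norm at most one. By the matrix Hoeffding inequality \cite[Thm.~1.3]{tropp}, applied to the self-adjoint dilations, such a sum has norm at least $x$ with probability at most $2Me^{-x^2/(8j)}$. Take $x^2=8j\ln(4M)$. For some sample, $A_t$ then has squared norm at most $ce^{-t}$ on the functions of sum zero. It preserves that subspace and fixes the constants, which gives (\ref{e:exp}).\done

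\begin{lemma}\label{l:cost}
Let $W$ be uniform on $\mathcal H$ and let $U$ take finitely many values. Let $(T,S)$ be independent of $(W,U)$, with $S\sim p_T$ given $T$. Put $Y=W-S$ and
\begin{equation}
K=\big\lceil\max\{0,\ln(MP_{W|U}(W|U))\}\big\rceil\;.\nonumber
\end{equation}
Then $I(W;U)\ge\E K-2$, and
\begin{equation}
I(W;U|Y)\ge\E\min(T,K)-O(\ln m)\;.\nonumber
\end{equation}
\end{lemma}

\emph{Proof}: The variable $\ln(MP_{W|U}(W|U))$ has mean $I(W;U)$. It is below $-x$ with probability at most $e^{-x}$, so its negative part has mean at most one. This proves the first claim.

Condition on $U=u$, $K=\kappa$ and $T=t$, and let $\alpha=\Pr\{K=\kappa|U=u\}$. The conditional law $r$ of $W$ has $\|r\|_2^2\le\max r\le e^\kappa/(M\alpha)$. The conditional law of $Y$ is $A_tr$. By Jensen's inequality and (\ref{e:exp}), its entropy is at least
\begin{equation}
-\ln\|A_tr\|_2^2\ge m-(\kappa-t)^+-\ln\frac{1+c}\alpha\;.\nonumber
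\end{equation}
Averaging, and using $H(K|U)\le\ln(m+2)$, we obtain $I(Y;U)\le\E(K-T)^++O(\ln m)$. The second claim follows from $I(W;U|Y)=I(W;U)-I(Y;U)$.\done

\subsection{Memoryless Sources}
Put $\mu=\ell/(1+a)$ and let $\xi$ be exponential with mean one. Let $T=\mu\xi$ if $\xi\le a$, and $T=\ell$ otherwise. Then
\begin{equation}
\E\min(T,t)\ge\mu\Pr\{T\le t\}\qquad(t\ge0)\;.\label{e:ski1}
\end{equation}
Indeed, both sides equal $\mu(1-e^{-t/\mu})$ for $t\le\mu a$. For $\mu a\le t<\ell$ the right side stays constant, and for $t\ge\ell$ both sides equal $\E T=\mu$. Take $\mathcal H=\mathcal G$ and $Z\sim p_T$ given $T$.

\begin{theorem}\label{t:ex1}
On every group of order $N$, this memoryless additive source satisfies, for all $D'\in[0,1]$,
\begin{align}
\RC(D)&\le\mu(1-\psi(D))+O(\ln\ell)\;,\nonumber\\
\RW(D')&\ge\mu(1-D')-O(\ln\ell)\;.\nonumber
\end{align}
\end{theorem}

\emph{Proof}: Let $\hat X=X$ if $\xi\le a$, and $\hat X=Y$ otherwise. The distortion is at most $e^{-a}=D$. To describe $-Y+\hat X$, state either that $\xi>a$, or else the value of $\lfloor T\rfloor$ followed by an atom of $p_T$. Hence
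\begin{equation}
I(X;\hat X|Y)\le\ln(\ell+2)+\E[T\mathbf 1\{\xi\le a\}]\;.\nonumber
\end{equation}
The last term is $\mu-D\ell=\mu(1-\psi(D))$.

Now let $(U,g)$ have distortion at most $D'$. Define $K$ as in Lemma \ref{l:cost} with $W=X$, and put $b=3\ln\ell$. Fix $U=u$ and $T=t$, and let
\begin{equation}
r(x)=\Pr\{X=x,\ K\le t-b\,|\,U=u\}\;.\nonumber
\end{equation}
Then $\|r\|_2^2\le e^{t-b}/N$. Since $t\le\ell$, (\ref{e:exp}) applied to a point mass gives $\|p_t\|_2^2\le(1+c)e^{-t}$. The conditional probability that the estimate is correct and $K\le t-b$ is
\begin{multline}
\sum_yr(g(u,y))\,p_t(-y+g(u,y))\\
\le\sqrt N\,\|r\|_2\|p_t\|_2\le\sqrt{(1+c)e^{-b}}=O(1/\ell)\;.\nonumber
\end{multline}
Here we used the Cauchy-Schwarz inequality and the fact that the $N$ pairs $(g(u,y),-y+g(u,y))$ are distinct. Therefore $1-D'\le\Pr\{T\le K+b\}+O(1/\ell)$. As $T$ and $K$ are independent, (\ref{e:ski1}) and Lemma \ref{l:cost} give
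\begin{align}
\mu(1-D')&\le\E\min(T,K)+b+O(1)\nonumber\\
&\le I(X;U|Y)+O(\ln\ell)\;,\nonumber
\end{align}
as required.\done

Take $D'=D$ and note that $\mu(\psi(D)-D)=\Lambda(D)\ell$. Together with (\ref{e:m3}), this yields
\begin{equation}
\sup\,[\RW(D)-\RC(D)]=\Lambda(D)\ell+O(\ln\ell)\;.\nonumber
\end{equation}
The supremum may be taken over all sources on $N$ letters and all $k$, or only over memoryless additive sources on one given group of order $N$. The coefficient $\Lambda(D)=Da/(1+a)$ is strictly below Zamir's $D(1-D)$, because $e^a>1+a$. It is largest when $a^2+a=1$, and its value there is
\begin{equation}
\frac{3-\sqrt5}2\,e^{-(\sqrt5-1)/2}=0.20588\ldots\nonumber
\end{equation}

Theorem \ref{t:ex1} also gives $D^\ast(D)\ge\psi(D)-O(\ell^{-1}\ln\ell)$. With Theorem \ref{t:one}, it follows that over all finite memoryless sources
\begin{equation}
\sup D^\ast(D)=D\ln(e/D)\;.\nonumber
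\end{equation}

\subsection{Binary Sources with Memory}
We now show that Theorem \ref{t:one} fails with memory, and that the factor two in (\ref{e:m1}) is needed. Let $D<1/2$, $\rho=1-2D$ and $\epsilon=1-\rho^2$. Take $\mathcal H=GF(2)^k$ with $k$ large, and $\mu=\sqrt k$. Let $T$ be exponential with mean $\mu$, conditioned on $T\le\mu\ln(1/\epsilon)$. In that range $\Pr\{T>t\}=(e^{-t/\mu}-\epsilon)/(1-\epsilon)$. Integration gives
\begin{gather}
\frac{\epsilon t}{1-\epsilon}+\E\min(T,t)\ge\mu\Pr\{T\le t\}\qquad(t\ge0)\;,\label{e:ski2}\\
\E T=\mu\Big(1-\frac{\epsilon\ln(1/\epsilon)}{1-\epsilon}\Big)\;,\label{e:mean}
\end{gather}
with equality in (\ref{e:ski2}) for $t\le\mu\ln(1/\epsilon)$.

The noise is itself a superposition, $Z=S+B$. Here $S\sim p_T$ given $T$, and $B$ is an independent vector of i.i.d.\ Bernoulli-$D$ bits. An informed encoder describes only $S$. An uninformed one cannot avoid spending part of its rate on $B$.

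\begin{theorem}\label{t:ex2}
For fixed $0<D<1/2$, this binary additive source with block length $k$ satisfies
\begin{equation}
D^\ast(D)\ge D+\frac{2D(1-D)}{1-2D}\ln\frac1{4D(1-D)}-O(k^{-1/4})\;.\nonumber
\end{equation}
\end{theorem}

\emph{Proof}: Let $W=X+B=Y+S$. The choice $\hat X=W$ shows that $k\RC(D)\le H(S)\le\E T+O(\ln k)$. Let $(U,g)$ have $I(X;U|Y)\le k\RC(D)$ and distortion $D'$. Define $K$ as in Lemma \ref{l:cost}, and put $b=3\ln k$.

\emph{Rate.} Since $U-X-W-Y$ is a Markov chain,
\begin{equation}
I(X;U|Y)=I(X;U|W)+I(W;U|Y)\;.\nonumber
\end{equation}
For uniform $X$ observed through a memoryless binary symmetric channel, the strong data processing inequality \cite{ag} states that $I(W;U)\le\rho^2I(X;U)$. Hence
\begin{equation}
I(X;U|W)=I(X;U)-I(W;U)\ge\frac\epsilon{1-\epsilon}I(W;U)\;.\nonumber
\end{equation}
In particular, $I(X;U|W)$ and $I(W;U)$ are $O(\sqrt k)$. Moreover, both parts of Lemma \ref{l:cost} together give
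\begin{equation}
\frac{\epsilon\,\E K}{1-\epsilon}+\E\min(T,K)\le\E T+O(\ln k)\;.\nonumber
\end{equation}
Applying (\ref{e:ski2}) at $t=K+b$, which is independent of $T$, we find
\begin{equation}
\Pr\{T\le K+b\}\le\E T/\mu+O(k^{-1/2}\ln k)\;.\label{e:dec}
\end{equation}

\emph{Distortion.} Write $\chi_i=(-1)^{X_i}$, $\omega_i=(-1)^{W_i}$ and $\zeta_i=(-1)^{g_i(U,Y)}$, so that $1-2D'=\frac1k\sum_i\E[\chi_i\zeta_i]$. Given $W$, the $\chi_i$ are independent with means $\rho\omega_i$. Pinsker's inequality therefore gives
\begin{equation}
\sum_i\E\big(\E[\chi_i|W,U]-\rho\omega_i\big)^2\le2I(X;U|W)\;.\nonumber
\end{equation}
Since $X$ and $Y$ are independent given $(W,U)$, it follows that
\begin{equation}
1-2D'\le\frac\rho k\sum_i\E[\omega_i\zeta_i]+O(k^{-1/4})\;.\label{e:corr}
\end{equation}

Fix $T=t$ and let $F$ be the indicator of $K\le t-b$. For given $i$ and $u$, put
\begin{equation}
f(w)=(-1)^{w_i}\Pr\{W=w,\ F=1\,|\,U=u\}\;.\nonumber
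\end{equation}
Then $\|f\|_2^2\le e^{t-b}/M$, and (\ref{e:exp}) gives
\begin{align}
\E[\omega_i\zeta_iF\,|\,u,t]&\le\|A_tf\|_1\le\sqrt M\,\|A_tf\|_2\nonumber\\
&\le\big|\E[\omega_iF\,|\,u]\big|+\sqrt{ce^{-b}}\;.\nonumber
\end{align}
The last term is $O(1/k)$. The $\omega_i$ are independent and unbiased, so a second use of Pinsker's inequality gives
\begin{align}
\frac1k\sum_i\E\big|\E[\omega_iF|U]\big|&\le\frac1k\sum_i\E\big|\E[\omega_i|U,F]\big|\nonumber\\
&\le\sqrt{2(I(W;U)+\ln2)/k}\;.\nonumber
\end{align}
This is $O(k^{-1/4})$, uniformly in $t$. Where $F=0$ we use $\omega_i\zeta_i\le1$. Averaging over $T$, we obtain
\begin{equation}
\frac1k\sum_i\E[\omega_i\zeta_i]\le\Pr\{T\le K+b\}+O(k^{-1/4})\;.\nonumber
\end{equation}
By (\ref{e:mean}), (\ref{e:dec}) and (\ref{e:corr}),
\begin{equation}
1-2D'\le\rho-\frac{\epsilon\ln(1/\epsilon)}\rho+O(k^{-1/4})\;,\nonumber
\end{equation}
which is the claim, because $\epsilon=4D(1-D)$.\done

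Let $k\to\infty$ and compare with (\ref{e:m1}). As $D\to0$,
\begin{equation}
\sup D^\ast(D)=2D\ln(1/D)+O(D)\;.\nonumber
\end{equation}
The supremum is over all block lengths, and over either all finite sources or only the binary additive ones. For example, at $D=0.01$ the memoryless supremum is $0.0560\ldots$, while the supremum with memory lies between $0.075$ and $0.098$.

The rate of this example is of order $k^{-1/2}$. The effect disappears at high rates, since time-sharing (\ref{e:m2}) with rate zero gives $D^\ast(D)\le\psi(D)+\ln2/\RC(D)$.

\section{Implementation Issues}\label{s:issues}
It remains to see what superposition codes can achieve. With the symmetric quantization noise $d_D$, the bound (\ref{e:zamir}) has the right leading term, and nearly all of that loss can be avoidable.

\begin{theorem}\label{t:sym}
For memoryless additive sources on any group of order $N$, and fixed $D$,
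\begin{equation}
\sup_p\,[\bar R_s(D)-\RW(D)]=D(1-D)\ell+O(\ln\ell)\;.\nonumber
\end{equation}
\end{theorem}

\emph{Proof}: The upper bound follows from (\ref{e:zamir}). For the lower bound, fix a set $\mathcal A$ of $\lceil\ell\rceil$ elements. Let $Z$ be uniform on $\mathcal A$ with probability $1-D$, and uniform on $\mathcal G$ otherwise. Then $H(Z)\ge D\ell$ and $\max p\le2/\ell$. By (\ref{e:rs}), a working point with distortion $D'$ has rate at least $(1-D')D\ell-2$. The zero-rate point obeys the same bound. As the bound is affine in $D'$, we get $\bar R_s(D)\ge D(1-D)\ell-2$.

Now use the list channel with $t=2\ln\ell$, and let the decoder output a listed letter of $Y+\mathcal A$ when there is one. The rate is at most $2\ln\ell$ and the distortion is at most $D+1/\ell$. Time-sharing with lossless coding gives $\RW(D)\le2\ln\ell+1/D$.\done

This loss is not caused by the independence of the two codes. A standard symmetrization shows that it suffices to change the quantization noise and to add an estimator at the decoder.

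\begin{theorem}\label{t:sup}
In the additive model, for every $k$, $\RW$ is attained asymptotically by time-sharing among sums of two independent uniform random codes. Each sum uses a suitable law $d$ for the quantization noise and a suitable estimator on single blocks.
\end{theorem}

\emph{Proof}: Let $(U,g)$ be optimal. Its information is $I(X;U|Y)=H(Y|U)-H(X|U)$. For each $u$, let $\hat Z\sim d$ be independent of the source, where $-\hat Z$ has the law of $X$ given $U=u$. Put $V=X+\hat Z$. Then $(-V+X,-V+Y)$ has the law of $(X,Y)$ given $U=u$. So the estimate $V+g(u,-V+Y)$ has the distortion of $g$ given $U=u$, and
\begin{equation}
H(p\ast d)-H(d)=H(Y|U=u)-H(X|U=u)\;.\nonumber
\end{equation}
It suffices to convey $V$ at this rate and to time-share over $u$.

Code $n$ blocks at once. For small $\eta>0$, take rates per block
\begin{align}
R_0&=(k\ell-H(p\ast d)-2\eta)^+\;,\nonumber\\
R_0+R_1&=k\ell-H(d)+\eta\;,\nonumber
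\end{align}
and a typicality tolerance much smaller than $\eta$. The sums $c_0+c_1$ are uniform and pairwise independent. By Chebyshev's inequality, with high probability one of them is jointly typical with the source sequence, and its $c_1$ is sent. The noise is independent of this choice, so with high probability the source, the side information and the sum are jointly typical. A decoding error then requires a triple $(c_0,c_0',c_1)$, with distinct indices for $c_0$ and $c_0'$, in which $c_0+c_1$ is typical with the source and $c_0'+c_1$ with the side information. By pairwise independence, the expected number of such triples is at most $e^{-n\eta/2}$ for large $n$.\done

Thus, for additive sources, superposition codes achieve the bounds of Theorems \ref{t:one} and \ref{t:mem}. These are existence results, and they do not supply the efficient quantization algorithm sought in \cite{cap}.

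\section{Conclusion}\label{s:concl}
On a group of order $2^l$, under Hamming distortion, symmetric superposition coding can be improved by as much as $D(1-D)l$ bits to leading order, and by no more. For other noises, every Wyner-Ziv code stays $\Lambda(D)l$ bits above the informed encoder, to the same order, and no source on that alphabet is worse. At equal rate, the worst distortion over finite alphabets is $D\ln(e/D)$ without memory and $2D\ln(1/D)+O(D)$ with block memory. We have not determined the $O(D)$ term, nor the exact worst-case rate loss on a fixed small alphabet.

\end{document}
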